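# Good Advice Doesn't Keep: The Head Start a Recommender Needs to Explore Unknown Options

Claude

*Autonomous unpublished manuscript*

# Abstract

Green [2014] showed that a recommender can explore every option while promising each agent, ex ante, as much as the best option under the prior. I determine how far this promise can be raised. I require that each agent do as well in expectation as with a rival who receives the recommender's data after a delay of $d$ agents and recommends the best option already tried.

In Green's setting of independent values and exact reports, all options can be explored if $d$ exceeds the least total cost of exploration divided by its total gain. They cannot be if $d$ is below this ratio. When the options are orderable, the order used by Green's greedy policy is the most expensive one.

When reports have Gaussian noise, no fixed delay is enough to learn the best option. For independent priors with densities bounded above and away from zero on $[0,1]$, and $1\le d\le T$, the optimal Bayesian regret over $T$ agents is

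$$\Theta\left(\log^2T+\sqrt{T/d}+Te^{-\Theta(\sqrt d)}\right),$$

with constants that depend on the priors.

# Chapter 1

## 1.1 Introduction

A subscription service that discovers a good product does not keep the discovery for long. Customers post about what they received, reviews are copied, and a competitor soon puts the same product in its own box. The competitor paid nothing for the experiments that failed. The only advantage left to the original service is that it knew first.

Green [2014] studies a center that recommends options to a sequence of agents, each of whom agrees to take the recommendation before hearing it. An agent's only alternative is to choose according to the prior. Theorem 3.4.6 of that thesis shows that if any exploration is possible, then every option can be explored, however bad it is. The reason is that a discovery creates a surplus which can be spent again on every later agent. The thesis closes by naming competition from other recommenders as an obstacle to using its mechanisms.

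I therefore ask how long a discovery must remain exclusive. I give each agent a second alternative, a rival service that sees all of the center's data except that of the last $d$ agents. As with the center, the agent must sign up without seeing the recommendation or the data behind it. I call $d$ the *head start*. An infinite head start gives the original model.

In Chapter 2 I define the model and show that each discovery can now be spent only $d$ times. In Chapter 3 I assume exact reports and find the head start needed to explore all options, or any given target. For all options the threshold is $C^*/S^*$, the least total cost divided by the total gain; only the case of equality is left open. For orderable options I show that exploring from worst to best is cheapest, and that exploring from best to worst can raise the required head start from $1$ to $N-2$, where $N$ is the number of options.

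Chapters 4 and 5 contain the main result, a lower bound and a matching policy for Gaussian noise and priors with bounded densities as in the abstract. Without a rival the optimal regret is of order $\log^2T$. With a rival there are two thresholds. A head start of order $\log^2T$ is necessary and sufficient for regret $T^{1-\Omega(1)}$. A head start of order $T/\log^4T$ is necessary and sufficient to recover regret $O(\log^2T)$. In between, the center must postpone easy discoveries so that it has something with which to pay for difficult ones. Chapter 6 lists open questions.

## 1.2 Related Work

Incentivized exploration was introduced by Kremer et al. [2014]. Cohen and Mansour [2019] treat many options with exact reports. Mansour et al. [2015] and Sellke and Slivkins [2021] treat noisy reports. In these papers the history stays private forever. I borrow from Mansour et al. [2015] the idea of hiding exploration at a random time. Bahar et al. [2020] strengthen the promise in a different direction, by requiring that the default option be matched conditional on every history.

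The closest work on competition is Mansour et al. [2018]. There, agents choose between two learning algorithms by expected utility, and an algorithm that departs from myopic behavior loses every later agent to a myopic opponent. Aridor et al. [2020] also consider an incumbent with an initial period of monopoly. In both papers each firm learns only from its own customers. Jagadeesan et al. [2022] consider platforms that share all data immediately and serve long-lived users, building on the free-riding model of Bolton and Harris [1999]. Jung et al. [2020] show that a free rider can have constant regret, but the learner it watches does not have to compete with it. In my setting the rival sees everything, a fixed time late, and constrains the center in every round. I know of no earlier bound on the delay that exploration requires in this setting.

The $\log^2T$ rate for unconstrained Bayesian regret is due to Lai [1987]. My lower bound uses changes of measure in the manner of Lai and Robbins [1985]. A bound on regret is not enough here, because the center pays only for recommending an option that *looks* worse, and is not charged for honest mistakes. The elimination routine in Chapter 5 is a variant of that of Auer and Ortner [2010]. The martingale argument that myopic learning can stall is standard; see Slivkins [2019, Chapter 11].

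# Chapter 2

## 2.1 Notation and Model

There are $N\ge2$ options, with independent, continuous values $O_1,\dots,O_N$ and finite means $\mu_1>\mu_2\ge\dots\ge\mu_N$. Write $O^*=\max_jO_j$. As in Green [2014], I assume

$$P(O_1<\mu_2)>0.\qquad\text{(exploration possibility condition)}$$

Agent $t=1,2,\dots$ receives option $A_t$, has utility $O_{A_t}$, and sends a report. With *exact reports*, the report is $O_{A_t}$. With *noisy reports*, it is $O_{A_t}$ plus an independent standard normal variable. A *policy* chooses $A_t$ from the earlier reports and a private random seed. An option is *explored* once it has been recommended.

Let $\mathcal F_t$ be the center's information after agent $t$, and let $p_j(t)=E(O_j\mid\mathcal F_t)$. By independence, $p_j(t)$ is a function of the reports on option $j$ alone, and it is the same function under every policy. Let $V_t$ be the largest $p_j(t)$ among option 1 and the options explored by the first $t$ agents. Let $M_t\ge V_t$ be the largest $p_j(t)$ among all options. Both equal $\mu_1$ for $t\le0$. Both are submartingales, and both are at most $E(O^*\mid\mathcal F_t)$.

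For an integer $d\ge1$, a policy is *$d$-incentive compatible* ($d$-IC) if for all $t$:

$$E(O_{A_t})\ge E(V_{t-1-d}).\qquad\text{($d$-IC condition)}$$

The right side is the utility offered by a rival who recommends the best option it has seen tried. A more sophisticated rival would also consider untried options. A policy is *strongly $d$-IC* if the condition holds with $M$ in place of $V$. Either condition implies Green's condition $E(O_{A_t})\ge\mu_1$, and so forces $A_1=1$. All of my lower bounds hold even against the weaker rival.

The *slack* of an agent is the left side of the condition minus the right side. If the center uses its seed to choose among several policies, each agent's slack is the corresponding average of slacks.

An agent is treated *myopically* if recommended an option attaining $M_{t-1}$, with ties broken by index. Such an agent has nonnegative slack against either rival.

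## 2.2 Reframing the IC Condition

Following Green [2014], define the *surplus* and the *cost* for agent $t$ by

$$S_t=E(V_{t-1})-\mu_1,\qquad c_t=V_{t-1}-p_{A_t}(t-1).$$

The surplus is nondecreasing, is zero for $t\le1$, and is at most $S^*=E(O^*)-\mu_1>0$. The cost can be negative only when a new option is explored.

**Lemma 2.2.1.** *The slack of agent $t$ is $S_t-S_{t-d}-E(c_t)$. Hence, under a $d$-IC policy, for $0\le s\le T$:*

$$\sum_{t=s+1}^TE(c_t)\le d\,(S_T-S_{s+1-d}).\qquad\text{(budget inequality)}$$

*Proof.* We have $E(O_{A_t})=\mu_1+S_t-E(c_t)$ and $E(V_{t-1-d})=\mu_1+S_{t-d}$. Also,

$$\sum_{t=s+1}^T(S_t-S_{t-d})=\sum_{i=0}^{d-1}(S_{T-i}-S_{s-i})\le d\,(S_T-S_{s+1-d}).\qquad\square$$

In particular, the slack is at least $-E(c_t)$. The case $s>0$ of the budget inequality says that the center cannot save. Late exploration must be paid for by late discoveries.

# Chapter 3

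## 3.1 Example of Reasoning about Head Starts

Reports are exact throughout this chapter. Consider the example from Section 4.4 of Green [2014], in which $O_1\sim Unif(0,2)$ and $O_2,O_3\sim Unif(-1,2)$. Direct integration gives $E(\max(O_1,O_2))=\frac{11}9$ and $S^*=\frac{10}{27}$. Exploring the first new option has expected cost $1-\frac12$, and exploring the second has expected cost $\frac{11}9-\frac12$. The total is $\frac{11}9$. Since $3S^*<\frac{11}9$, a head start of 3 is too short.

Now let $d=4$. Suppose that the center recommends option 1 until some agent $s$, then options 2 and 3, and then the best option. The slacks of agents $s,\dots,s+5$ are

$$-\tfrac12,\quad-\tfrac12,\quad\tfrac{10}{27},\quad\tfrac{10}{27},\quad\tfrac{10}{27},\quad\tfrac4{27},$$

and all others are zero. Their sum is positive. If $s$ is random and widely spread, a typical agent is about equally likely to be in each of the six positions, and so is willing to participate. The difficulty lies with the agents at the two ends of the range of $s$.

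## 3.2 The Threshold

A *plan* $\sigma$ starts from the value $O_1$, explores new options one at a time, and eventually stops. Its choices may depend on the values seen and on a random seed. Its *cost* $C(\sigma)$ is the expected sum of $V-\mu_j$ over its steps, where $j$ is the option explored and $V$ is the highest value seen before the step. Its *gain* $G(\sigma)$ is the expected highest value seen at the end, minus $\mu_1$. A plan *covers* a set $Q\subseteq\{2,\dots,N\}$ if it explores all of $Q$ with probability one.

**Theorem 3.2.1.** *Suppose reports are exact.*

*(a) If a $d$-IC policy eventually explores all of $Q$ with probability one, then some plan covering $Q$ has $C(\sigma)\le d\,G(\sigma)$.*

*(b) If some plan covering $Q$ has $C(\sigma)<d\,G(\sigma)$, then some $d$-IC policy explores all of $Q$ within a fixed finite number of agents.*

*Proof.* (a) Recommending an explored option reveals nothing. So deleting those recommendations turns the policy into a plan $\sigma$ covering $Q$. The deleted recommendations have nonnegative cost, and $S_T\le G(\sigma)$. By the budget inequality with $s=0$, the expected cost of the steps of $\sigma$ taken by time $T$ is at most $d\,G(\sigma)$. Let $T\to\infty$ and use dominated convergence.

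(b) Let $\eta=d\,G(\sigma)-C(\sigma)>0$. For $s\ge2$, let $\pi_s$ recommend option 1 before agent $s$, carry out $\sigma$ starting with agent $s$, and then recommend the best explored option. The slack of agent $t$ under $\pi_s$ depends only on $t-s$; call it $\phi(t-s)$. It vanishes unless $0\le t-s<N+d$. By Lemma 2.2.1, $\sum_a\phi(a)=\eta$.

Fix a large integer $n$, and give $\pi_s$ the weight $w_s=\max(0,\,n-|s-n-1|)$. This is positive exactly when $2\le s\le2n$. Let $B=\sum_aa|\phi(a)|$. Since $|w_{t-a}-w_t|\le a$, the weighted slack of agent $t$ is

$$\sum_aw_{t-a}\,\phi(a)\ge\eta w_t-B.$$

Call $t$ *deficient* if this weighted slack is negative. A deficient agent has $2\le t<2n+N+d$ and $w_t<B/\eta$. So there are at most $2B/\eta+N+d$ deficient agents, and each is short by at most $B$. For large $n$, none is among the *middle agents* $n+1,\dots,n+N-1$.

For each deficient $t$, I add a policy $\rho_t$ which favors that agent.

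- If $t$ precedes the middle agents, then agent $t$ explores option 2 when $O_1<\mu_2$. The middle agents explore whatever remains.
- If $t$ follows the middle agents, then they explore options $3,\dots,N$. If all values seen are below $\mu_2$, option 2 is left for agent $t$. Otherwise the last middle agent explores it.

In both cases agent 1 receives option 1, and all other recommendations are of the best explored option.

Let $b=E\big((\mu_2-\max_{j\ne2}O_j)^+\big)$. This is positive by independence, since $P(O_1<\mu_2)>0$ and $P(O_j<\mu_j)>0$. Under $\rho_t$, agent $t$ has expected cost at most $-b$, and so has slack at least $b$. Every other agent outside the middle has zero cost, and so has nonnegative slack. A middle agent has slack at least $-D$, where $D=E(O^*-\min_jO_j)$.

Give each $\rho_t$ the weight $B/b$. Every agent outside the middle now has nonnegative weighted slack. A middle agent has at least

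$$\eta(n-N)-B-(2B/\eta+N+d)\,BD/b,$$

which is positive for large $n$. So choosing among all these policies in proportion to their weights is $d$-IC. Each of them explores $Q$ by agent $2n+N+d$. □

Call a plan *complete* if it covers $\{2,\dots,N\}$. Every complete plan has gain $S^*$. Let $C^*$ be the infimum of their costs.

**Corollary 3.2.2.** *With exact reports, a $d$-IC policy can explore all options if $d>C^*/S^*$, and cannot if $d<C^*/S^*$.*

In the example above $C^*/S^*=3.3$, so the least sufficient head start is exactly 4. Taking $Q$ to be a single option gives the corresponding threshold for the target problem in Chapter 5 of Green [2014].

## 3.3 Reversing the Order

Green [2014] calls the options *orderable* if, for all $m\in\mathbb R$,

$$E(\max(O_2,m))\ge\dots\ge E(\max(O_N,m)).$$

The greedy policy of the thesis explores such options *in order*, meaning in the order $2,3,\dots,N$ for every realization.

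Let $W_k$ be the highest value that a complete plan has seen after $k$ steps, and let $\Lambda=\sum_{j\ge2}(\mu_1-\mu_j)$. Then

$$C(\sigma)=\Lambda+\sum_{k=1}^{N-2}\big(E(W_k)-\mu_1\big).$$

So every complete plan has cost between $\Lambda$ and $\Lambda+(N-2)S^*$. The order can therefore change the ratio $C(\sigma)/S^*$ by at most $N-2$.

**Theorem 3.3.1.** *If the options are orderable, then among all complete plans, the order $N,\dots,2$ has the least cost and the order $2,\dots,N$ has the greatest. For each $N\ge3$, there are orderable options which can all be explored with $d=1$, but for which a $d$-IC policy that explores them all in order requires $d\ge N-2$.*

*Proof.* Fix a set $R\subseteq\{2,\dots,N\}$ and a number $v$. Consider a rule that adaptively explores $k$ options of $R$. I claim that the expected maximum of $v$ and the values it sees is at least what the last $k$ options of $R$ would give.

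The proof is by induction on $k$, and the case $k=0$ is trivial. Condition on the seed, and let $j$ be the first option chosen. Condition on $O_j$, and apply the inductive hypothesis to $R\setminus\{j\}$ and $\max(v,O_j)$. This shows that the rule does at least as well as a fixed set, namely $j$ together with the last $k-1$ options of $R\setminus\{j\}$. A fixed set can be changed into the last $k$ options by repeatedly replacing a member with a later option. No replacement raises the expected maximum, by orderability with $m$ equal to the maximum of $v$ and the other members' values. This proves the claim.

The same argument shows that no rule does better than the first $k$ options. Taking $v=O_1$, the two orders respectively minimize and maximize every $E(W_k)$.

For the example, let $O_1\sim Unif(-x,2x)$, $O_2\sim Unif(-1,1)$, and $O_j\sim Unif(-x,x)$ for $j\ge3$, where $0<x<1$. These are orderable by convexity, since $O_j$ is distributed as $xO_2$ and $\mu_2=0$. As $x\to0$, $S^*$ tends to $\frac14$, the cost of the reverse order tends to $0$, and the cost of exploring in order tends to $\frac{N-2}4$. For small $x$, Corollary 3.2.2 shows that $d=1$ suffices. The proof of Theorem 3.2.1(a) shows that exploring in order requires $d>N-3$. □

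Intuitively, a good option found early raises the cost of every later exploration, while its gain can be spent only $d$ times whenever it is found.

## 3.4 The Stronger Rival

Allowing the rival to recommend untried options moves the threshold by at most $3N$, since $\Lambda\le C^*$.

**Theorem 3.4.1.** *With exact reports, if $d\ge\Lambda/S^*+3N$, then a strongly $d$-IC policy explores all options within a fixed finite number of agents.*

*Proof.* Divide the agents into blocks $0,1,2,\dots$ of length $N$. Choose a random block $\tau\ge1$, and write $x_k=P(\tau\le k)$. In block $\tau$, recommend all $N$ options in a uniformly random order. Treat every other agent myopically.

Myopic recommendations reveal nothing further after block 0. Let $G_0=E(M_N)-\mu_1$, which is positive by the exploration possibility condition. Put $y_k=G_0+x_k(S^*-G_0)$ for $k\ge0$, and $y_k=0$ for $k<0$. At the end of block $k$, the expectation of $M$ is $\mu_1+y_k$. An agent in block $k\ge1$ has expected utility

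$$\mu_1+y_{k-1}-z\,(x_k-x_{k-1}),\qquad\text{where }z=G_0+\Lambda/N.$$

Let $h=\lfloor d/N\rfloor$. The rival has seen nothing beyond block $k-h$. So the policy is strongly $d$-IC if we set $x_0=0$ and

$$x_k=\min\big(1,\;x_{k-1}+(y_{k-1}-y_{k-h})/z\big).$$

This sequence is nondecreasing, and $x_1>0$. Suppose it never reaches 1. Summing the recursion gives $zx_k=y_{k-h+1}+\dots+y_{k-1}$. So its limit $x\in(0,1]$ satisfies

$$zx=(h-1)\big(G_0+x(S^*-G_0)\big)\ge(h-1)\,xS^*.$$

Hence $(h-1)S^*\le z\le S^*+\Lambda/N$. This contradicts $h>d/N-1\ge2+\Lambda/(NS^*)$. □

# Chapter 4

## 4.1 Setting

In this chapter and the next, reports are noisy, and each $O_j$ has a density on $[0,1]$ lying between $1/\beta$ and $\beta$. All constants depend only on $N$ and the priors. One report no longer reveals a value, so I measure learning by the *regret*

$$R_T=\sum_{t=1}^TE(O^*-O_{A_t}).$$

**Theorem 4.1.1.** *Under these assumptions there are constants $\kappa,K>0$ such that, for all $T\ge2$ and $1\le d\le T$:*

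*(a) Every $d$-IC policy has $R_T\ge\kappa\big(\log^2T+\sqrt{T/d}+Te^{-K\sqrt d}\big)$.*

*(b) Some strongly $d$-IC policy has $R_T\le K\big(\log^2T+\sqrt{T/d}+Te^{-\kappa\sqrt d}\big)$.*

I prove (a) here and (b) in Chapter 5. Let $\varepsilon_t=E(O^*-V_t)=S^*-S_{t+1}$ be the gain still undiscovered after agent $t$. It is nonincreasing and at most 1. The regret of agent $t$ is $\varepsilon_{t-1}+E(c_t)$.

The idea is that reaching precision $\varepsilon$ costs about $\log^2(1/\varepsilon)$, while the whole budget is of order $d$. This gives the exponential term. In addition, a constant amount of the cost falls after time about $1/\varepsilon$. To pay it, the center must leave a gain of about $1/d$ undiscovered until then. The resulting regret is about $T\varepsilon+1/(d\varepsilon)$, which gives the square root.

First, I remove the negative costs from the budget inequality. Write $c_t^+$ and $c_t^-$ for the positive and negative parts of $c_t$.

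**Lemma 4.1.2.** *For $0\le s\le T$, every policy has $\sum_{t=s+1}^TE(c_t^-)\le N\varepsilon_s$. Hence every $d$-IC policy has*

$$\sum_{t=s+1}^TE(c_t^+)\le(d+N)\,\varepsilon_{s-d}.$$

*Proof.* The process $X_t=E(O^*\mid\mathcal F_t)-V_t$ is a nonnegative supermartingale with mean $\varepsilon_t$. A negative cost occurs only at the time $\tau_j$ when some option $j$ is first recommended, and its size is then at most $X_{\tau_j-1}$. Since $\tau_j-1$ is a stopping time, $E(X_{\tau_j-1};\,s<\tau_j\le T)\le\varepsilon_s$. Sum over $j$, and add the budget inequality. □

## 4.2 The Cost of Separating Two Options

Fix any policy and any $T$. Let $J$ be the option attaining $V_T$, so that $\varepsilon_T=E(O^*-O_J)$. Draw in advance an infinite list of reports for each option, to be read in order. Let $q_{j,k}$ be the posterior mean of $O_j$ given the first $k$ entries of its list.

For $0<\Delta\le\frac18$, I use three auxiliary laws for the values. In each, $x$ is uniform on $[\frac12,\frac34]$, and $O_3,\dots,O_N$ are independent and uniform on $[0,\frac14]$. The first two values are as follows.

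| Law | $O_1$ | $O_2$ | Best option |
|---|---|---|---|
| $P^-$ | $x-\Delta$ | $x$ | 2 |
| $P^+$ | $x+\Delta$ | $x$ | 1 |
| $P^\circ$ | $x+\Delta$ | $x+2\Delta$ | 2 |

The policy, the posterior means and the costs remain the functions of the reports defined by the true prior. I need three facts about these laws.

*Averaging.* In each row, the map $(x,\Delta)\mapsto(O_1,O_2)$ has Jacobian $\pm1$. So integrating any one of the laws over $\Delta\in(0,\frac18]$ gives a measure that is at most $B=(4\beta)^N$ times the true law.

*Shifting.* The laws $P^+$ and $P^-$ differ by a shift of $2\Delta$ in $O_1$. The laws $P^+$ and $P^\circ$ differ by the same shift in $O_2$. Suppose an event $\mathcal E$ is determined by the seed, the first $k$ reports on the shifted option, and the other lists. Given $x$, the likelihood ratio of those $k$ reports has second moment $e^{4k\Delta^2}$. By Cauchy–Schwarz, for either pair of laws $P',P''$ in either order,

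$$P'(\mathcal E)\le e^{2k\Delta^2}\sqrt{P''(\mathcal E)}.$$

*Accuracy.* Say that option $j$ is *accurate from $k$* if $|q_{j,k'}-O_j|\le\Delta/4$ for all $k'\ge k$. Under the true prior, $\|q_{j,k}-O_j\|_2\le k^{-1/2}$, since the sample mean already achieves this. Doob's inequality then gives $\|\sup_{k'\ge k}|q_{j,k'}-O_j|\|_2\le3k^{-1/2}$. So accuracy fails with probability at most $144/(k\Delta^2)$. Under $P^\pm$, the marginal density of $O_1$ or $O_2$ is at most $4\beta$ times its prior density. So for these options the probability of failure under $P^\pm$ is at most $\Gamma/(k\Delta^2)$, where $\Gamma=576\beta$.

Let $\mathrm{err}(\Delta)$ be the sum, over the three laws, of the probability that $J$ is not the best option. Put $\alpha=\frac14e^{-32\Gamma-1}$. Fix $L_0\ge8\Gamma$ such that $2e^{-L_0}+2\Gamma/L_0\le\alpha/2$.

**Lemma 4.2.1.** *If $L\ge L_0$ and $\mathrm{err}(\Delta)\le e^{-18L}$, then*

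$$(E^++E^-)\Bigg(\sum_{L/\Delta^2<t\le T}c_t^+\Bigg)\ge\frac{\alpha L}{4\Delta}.$$

*Proof.* Let $m=\lceil L/\Delta^2\rceil$ and $k=\lceil8\Gamma/\Delta^2\rceil\le m$. Let $n_j$ be the number of times option $j$ is recommended by time $T$.

First, the worse of options 1 and 2 is recommended often. The event $\{n_2<2m,\ J=1\}$ involves only the first $2m$ reports on option 2. Shifting from $P^+$ to $P^\circ$ bounds its $P^+$-probability by $e^{4m\Delta^2}e^{-9L}\le e^{-L}$. Adding $P^+(J\ne1)$ gives $P^+(n_2<2m)\le2e^{-L}$. Shifting from $P^-$ to $P^+$ gives $P^-(n_1<2m)\le2e^{-L}$ in the same way.

It remains to show that many of these recommendations are made when the option also looks worse. Let $\mathcal E$ be the event that option 2 is recommended for the $m$th time by time $T$, at a moment when option 1 has been recommended fewer than $k$ times.

Suppose $P^+(\mathcal E)\le\frac12$. Then with $P^+$-probability at least

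$$\tfrac12-2e^{-L}-\tfrac18-\Gamma/L\ge\alpha/2,$$

the event $\mathcal E$ fails, $n_2\ge2m$, option 1 is accurate from $k$, and option 2 is accurate from $m$. In that case recommendations $m+1,\dots,2m$ of option 2 are made when option 1 has at least $k$ reports. Each has cost at least $p_1-p_2\ge\Delta/2$.

Suppose instead that $P^+(\mathcal E)>\frac12$. The event $\mathcal E$ involves only the first $k$ reports on option 1, so shifting gives $P^-(\mathcal E)\ge\frac14e^{-4k\Delta^2}\ge\alpha$. Then with $P^-$-probability at least

$$\alpha-2e^{-L}-2\Gamma/L\ge\alpha/2,$$

the event $\mathcal E$ holds, $n_1\ge2m$, and both options are accurate from $m$. In that case recommendations $m+1,\dots,2m$ of option 1 are made when option 2 has at least $m$ reports. Each has cost at least $p_2-p_1\ge\Delta/2$.

In either case, with probability at least $\alpha/2$, agents after the $m$th bear positive costs totalling at least $m\Delta/2\ge L/(2\Delta)$. □

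## 4.3 The Cost of Precision

The next theorem applies to every policy, whether or not it is incentive compatible.

**Theorem 4.3.1.** *There is a constant $\theta\in(0,1)$ such that, whenever $0<\varepsilon\le\theta$ and $\varepsilon_T\le\varepsilon$,*

$$\text{(i)}\ \ \sum_{t\le T}E(c_t^+)\ge\theta\log^2(1/\varepsilon),\qquad\qquad\text{(ii)}\ \sum_{\theta/\varepsilon<t\le T}E(c_t^+)\ge\theta.$$

*Proof.* Under each auxiliary law, a wrong choice of $J$ loses at least $\Delta$. Averaging therefore gives $\int_0^{1/8}\Delta\,\mathrm{err}(\Delta)\,d\Delta\le3B\varepsilon$. By Markov's inequality, for any $u\le\frac1{16}$, at least half of the interval $[u,2u]$ has $\mathrm{err}(\Delta)\le6B\varepsilon/u^2$.

For $i\ge0$, let $u_i=2^ie^{9L_0}\sqrt{6B\varepsilon}$ and $L_i=L_0+i/18$. Then $6B\varepsilon/u_i^2\le e^{-18L_i}$. If $u_i\le\frac1{16}$, Lemma 4.2.1 applies with $L=L_i$ on half of $[u_i,2u_i]$. On that half, $L_i/\Delta^2\ge u_i^{-2}$. Integrating,

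$$\int_{u_i}^{2u_i}(E^++E^-)\Bigg(\sum_{u_i^{-2}<t\le T}c_t^+\Bigg)d\Delta\ \ge\ \frac{u_i}2\cdot\frac{\alpha L_i}{8u_i}=\frac{\alpha L_i}{16}.$$

The number $I$ of indices with $u_i\le\frac1{16}$ is at least $\frac12\log_2(1/\varepsilon)-O(1)$. The intervals overlap only at their endpoints, so averaging gives

$$2B\sum_{t\le T}E(c_t^+)\ge\frac\alpha{16}\sum_{i<I}\Big(L_0+\frac i{18}\Big)=\Omega(I^2).$$

This proves (i) for small enough $\theta$. Using $i=0$ alone gives

$$2B\sum_{u_0^{-2}<t\le T}E(c_t^+)\ge\frac{\alpha L_0}{16}.$$

Since $u_0^{-2}$ is a constant multiple of $1/\varepsilon$, this proves (ii) for small enough $\theta$. □

*Proof of Theorem 4.1.1(a).* Let $R=R_T+N$. The first agent alone has regret $S^*$, so $R\le(1+N/S^*)R_T$. It therefore suffices to bound $R$ below by a constant multiple of each of the three terms. By Lemma 4.1.2,

$$R\ge\sum_{t=0}^{T-1}\varepsilon_t+\sum_{t=1}^TE(c_t^+).$$

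In particular, $\varepsilon=R/T$ is at least $\varepsilon_T$. If $\varepsilon>\theta$, then $R>\theta T$ and we are done. So assume that $\varepsilon\le\theta$.

By Theorem 4.3.1(i), $R\ge\theta\log^2(T/R)$. Hence either $R\ge\sqrt T$ or $R\ge\frac\theta4\log^2T$. This gives the first term.

Combining Theorem 4.3.1(i) with Lemma 4.1.2 at $s=0$ gives $\theta\log^2(T/R)\le d+N$. Hence $R\ge Te^{-\sqrt{(d+N)/\theta}}$. This gives the third term.

Finally, let $s=\lfloor\theta/\varepsilon\rfloor$. Theorem 4.3.1(ii) shows that $s<T$, and together with Lemma 4.1.2 it gives

$$\varepsilon_{s-d}\ge\frac\theta{d+N}.$$

If $s\ge2d$, then each of $\varepsilon_0,\dots,\varepsilon_{s-d}$ is at least this large. There are at least $(s+1)/2\ge\theta T/(2R)$ of them, so $R^2\ge\theta^2T/(2(d+N))$. If $s<2d$, then $\theta T/R<2d$, so $R>\theta T/(2d)\ge\frac\theta2\sqrt{T/d}$. This gives the second term. □

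# Chapter 5

## 5.1 The Tournament

The policy that matches the lower bound treats agents myopically until a random time, and only then learns carefully. Myopic learning leaves a constant gain undiscovered. So the realizations in which careful learning has just begun can pay for those in which it is in its long final stages.

Fix $n=2^H$ with $H\ge1$. The *tournament* has phases $\ell=1,\dots,H$, and ignores all reports made before it starts. Initially every option is a survivor. Phase $\ell$ lasts for $N2^\ell$ agents, who are recommended the survivors in rotation. The center then averages the first $2^\ell$ reports of the phase for each survivor. It drops every survivor whose average is more than

$$r_\ell=\sqrt{8(H-\ell)/2^\ell}$$

below the highest average. Since $r_H=0$, a single winner remains at the end, almost surely.

Define

$$f(a)=\frac{\log(en/a)}a\quad\text{for }0<a\le n,\qquad f(a)=\frac{n^2}{a^3}\quad\text{for }a>n,$$

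and let $\Phi=\sum_{a\ge1}f(a)$. The function $f$ is decreasing, and $a^3f(a)$ is nondecreasing. In particular $f(a/2)\le8f(a)$. Direct summation gives

$$1\le\Phi\le2\log^2(en),\qquad\sum_{a\ge1}af(a)\le3n.$$

In any product $f(s)f(t-s)$, one of the two arguments is at least $t/2$. Hence

$$\sum_{s=1}^{t-1}f(s)f(t-s)\le16\,\Phi f(t).\qquad\text{(convolution inequality)}$$

**Lemma 5.1.1.** *There is a constant $K_1$ such that, for a tournament started at any fixed time, its $a$th agent has regret at most $K_1f(a)$. Every myopically treated agent after the tournament has regret at most $K_1/n$.*

*Proof.* Draw the averages for all options and phases in advance. Fix a phase $\ell$, and write $k=2^\ell$ and $r=r_\ell$. For $i\ne j$, the difference $O_i-O_j$ has density at most $\beta$. The error in the difference of the two averages is independent of the values, and exceeds $y\ge0$ with probability at most $e^{-ky^2/4}$.

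The best surviving value falls only if the best survivor $i$ is dropped. It then falls by at most $y=O_i-O_j$, where $j$ has the highest average, and this requires an error of at least $y+r$. So the expected fall in this phase is at most

$$N^2\beta\int_0^\infty ye^{-k(y+r)^2/4}\,dy\le\frac{2N^2\beta}ke^{-kr^2/4}=\frac{2N^2\beta}n\Big(\frac2{e^2}\Big)^{H-\ell}.$$

The total over all phases is at most $4N^2\beta/n$. A later myopic agent does at least as well in expectation as with the winner, which proves the second claim.

Next, two options whose values differ by $y>2r$ can both survive the phase only if the error is at least $y/2$. So the expected difference between the best and worst survivors of the phase is at most

$$N^2\beta\Big(2r^2+\int_0^\infty ye^{-ky^2/16}\,dy\Big)\le\frac{16N^2\beta\,(H-\ell+1)}{2^\ell}\le32N^2\beta f(2^\ell).$$

Since $1/n\le f(2^\ell)$, an agent in phase $\ell+1$ has regret at most $36N^2\beta f(2^\ell)$. This also holds for $\ell=0$, because $f(1)\ge1$. The position of such an agent is $a\le4N2^\ell$, and so $f(2^\ell)\le(4N)^3f(a)$. □

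## 5.2 Choosing When to Start

**Lemma 5.2.1.** *There is a constant $\gamma\in(0,1]$ such that, when all agents are treated myopically, $E(M_1)\ge\mu_1+\gamma$, and $E(M_t)\le E(O^*)-2\gamma$ for all $t$.*

*Proof.* As the first report tends to $-\infty$, the posterior mean $q_{1,1}$ tends to $0<\mu_2$. So $E(M_1)-\mu_1=E((\mu_2-q_{1,1})^+)>0$.

Let $\mathcal E$ be the event that $q_{1,k}>\mu_2$ for all $k$. Stopping this bounded martingale when it first falls to $\mu_2$ or below gives $\mu_1\le\mu_2+P(\mathcal E)$, so $P(\mathcal E)>0$. On $\mathcal E$, only option 1 is ever recommended. Hence, for $t\ge0$,

$$E(O^*)-E(M_t)=E(O^*-O_{A_{t+1}})\ge E\big((O_2-O_1)^+;\,\mathcal E\big).$$

The right side is a positive constant, because $O_2$ has full support and is independent of $O_1$ and its list. □

*Proof of Theorem 4.1.1(b).* For $s\ge1$, let $\pi_s$ treat agents $1,\dots,s$ myopically, then run the tournament, and then treat all remaining agents myopically. Let $\psi_s(t)$ be the slack of agent $t$ under $\pi_s$, against the stronger rival.

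Suppose that $n\ge K_1/\gamma$, and let $a_0=\lceil K_1\Phi/\gamma\rceil$. Since $f(a)\le\Phi/a$, every agent at least $a_0$ places after $s$ has regret at most $\gamma$. The two lemmas give the following bounds.

1. If $t\le s$, then $\psi_s(t)\ge0$. If $t>s$, then $\psi_s(t)\ge-\min(1,K_1f(t-s))$.
2. If $2\le t\le\min(s,d)$, then $\psi_s(t)\ge\gamma$, because the rival has seen nothing.
3. If $a_0\le t-s\le d$, then $\psi_s(t)\ge\gamma$, because the rival has seen at most the myopic stage.

Let $h=\lceil4a_0/\gamma\rceil$ and $\lambda=24K_1/(\gamma d)$. The center chooses $\pi_s$ with probability proportional to

$$w_s=\frac{\mathbf 1[s\le h]}h+\lambda f(s).$$

The total weight is at least 1. There is a constant $K_2$ such that $d\ge K_2\log^2(en)$ implies both $d\ge2h$ and $\lambda\Phi\le\gamma/4$. Assume this bound on $d$ for now. I check that every agent has nonnegative weighted slack.

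*Agent 1* has slack zero.

*Agents $2\le t\le d$.* By bounds 2 and 3, $\psi_s(t)\ge\gamma$ unless $t-a_0<s<t$. The exceptional values of $s$ have total weight at most $a_0/h+\lambda\Phi\le\gamma/2$, and slack at least $-1$. The others have total weight at least $\frac12$. So the weighted slack is nonnegative.

*Agents $t>d$.* Bound 3 applies to at least $d/2$ values of $s$, each of weight at least $\lambda f(t)$. Together they contribute at least

$$\gamma\lambda f(t)\,d/2=12K_1f(t).$$

Since $h\le t/2$, bound 1 and the convolution inequality show that the negative contributions total at most

$$K_1\sum_{s<t}w_sf(t-s)\le K_1\big(f(t/2)+16\lambda\Phi f(t)\big)\le12K_1f(t).$$

So the policy is strongly $d$-IC.

The regret of $\pi_s$ is at most $s+K_1\Phi+K_1T/n$, and the mean of $s$ is at most $h+3\lambda n$. Therefore

$$R_T=O\Big(\log^2(en)+\frac nd+\frac Tn\Big).$$

Now let

$$n^*=\min\Big(\sqrt{Td},\ e^{\sqrt{d/K_2}-1}\Big).$$

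If $n^*\ge\max(2,2K_1/\gamma)$, take $n$ to be the largest power of 2 not exceeding $n^*$. Both assumptions on $n$ then hold, and $n\le T$. The last regret bound becomes

$$R_T=O\Big(\log^2T+\sqrt{T/d}+Te^{-\sqrt{d/K_2}}\Big).$$

Otherwise $d$ is bounded by a constant, because $\sqrt{Td}\ge d$. In that case, treating every agent myopically is strongly $d$-IC and has regret at most $T=O(Te^{-\kappa\sqrt d})$. □

# Chapter 6

## 6.1 Future Work

With exact reports, I have found the head start needed for exploration, but not the least number of agents needed when $d$ is close to the threshold. The case $d=C^*/S^*$ is open. So is the exact threshold against the stronger rival, which Theorem 3.4.1 locates only to within $3N$.

With noisy reports, the two constants in the exponent of Theorem 4.1.1 do not match, and I have not tracked how the constants depend on $N$. Matching the exponents would give the exact power of $T$ in the regret when $d$ is a constant multiple of $\log^2T$.

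Finally, the policies here rely on agents choosing between services without reading the old reports themselves. This lets a discovery in one realization pay for exploration in another. If the delayed reports were public, the promise would have to hold conditional on them. The lower bounds above would still apply, and it would be interesting to know how much larger the true ones are.
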